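# Which locking protocols never become hard to manipulate?

Claude

*Autonomous unpublished manuscript*

**Abstract**

Computational hardness can protect an election against a coalition of weighted manipulators, but only if there are enough candidates. The maximin protocol is easy to manipulate with three candidates, as Conitzer, Lang and Sandholm showed, and hard with four. *How far can hardness be postponed by modifying the protocol?* We answer this question for *locking protocols*. These go through the pairwise victories from strongest to weakest, and accept each one that keeps the accepted victories inside a prescribed class of graphs. The family is uncountable and contains *maximin*, *ranked pairs* and *River*.

We prove that every locking protocol other than ranked pairs and River is NP-complete to manipulate constructively from some constant number of candidates on. We determine that number from the graph class, up to an additive 6. The two exceptions, with a fixed tie-breaking order, are easy for every fixed number of candidates. Every integer from 4 on is the exact threshold of some locking protocol. Among protocols that never accept a cycle, the same two are also the only exceptions for destructive manipulation.

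# 1 Introduction

Voters can often obtain a better outcome by misreporting their preferences. One response is to choose a protocol under which a useful misreport is hard to compute. Since most elections have few candidates, Conitzer and Sandholm [3] studied coalitions of weighted voters with the number of candidates held constant. Conitzer, Lang and Sandholm [2] then found, for nine protocols, the number of candidates at which making a given candidate win becomes NP-complete. The answer was always 3, 4, 7 or never. Their new constructive easiness results all have the same explanation: below the threshold, the manipulators lose nothing by casting identical votes.

Scoring protocols are now fully understood. Hemaspaandra and Hemaspaandra [7] showed that all of them are hard, apart from those equivalent to plurality and the trivial ones. Condorcet-consistent protocols have mostly been treated one at a time. For example, Nanson's protocol becomes hard at four candidates [13], whereas for Schulze's protocol identical votes suffice with any number of candidates [6, 12].

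In this paper we give a dichotomy for an infinite family of Condorcet-consistent protocols. Tideman's ranked pairs [14] accepts, or *locks*, pairwise victories in order of strength, unless they create a cycle. Heitzig's River [5] also refuses to lock a second defeat of the same candidate. Maximin refuses nothing. Many other policies are possible: one could allow two defeats per candidate, forbid only short cycles, or forbid a more complicated pattern. We allow every policy given by a class of graphs that ignores the candidates' names, is closed under deleting arcs, and always leads to a winner. Ties aside, all these protocols coincide with maximin on three candidates. Each is therefore a possible way of extending the three-candidate easiness theorem of [2].

Our main result is a lower bound showing that all but two of these extensions fail. Let $\kappa$ be the least $n$ such that the policy, restricted to graphs with at most $n$ vertices, is neither that of ranked pairs nor that of River. Then constructive manipulation is NP-complete with $\kappa+6$ or more candidates, however ties are broken. With a fixed tie-breaking order, it is in P with fewer than $\kappa$ candidates. We also show that:

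- every threshold $4,5,6,\ldots$ occurs exactly;
- for policies that forbid all cycles, the same two bounds hold for destructive manipulation;
- on three candidates, every monotone, Condorcet-consistent protocol that depends only on the pairwise margins and is neutral on tie-free elections either agrees with maximin on those elections or is NP-hard to manipulate constructively.

The lower bounds are the main contribution. To make the classification self-contained, we also give short proofs that identical votes suffice for the two exceptions.

One of these proofs conflicts with an earlier claim. Hemaspaandra, Lavaee and Menton [8] show that identical votes suffice for ranked pairs with at most four candidates. The arXiv version of their paper (Theorem 7.3) also states NP-completeness for five or more. Unless P = NP, that statement is incompatible with our Theorem 4, which covers their tie-breaking convention. We have not traced the discrepancy within their reduction. None of our hardness results uses Theorem 4. There is no conflict with the hardness of ranked pairs for an unbounded number of candidates [15].

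Section 2 defines the protocols and Section 3 the manipulation problems. Section 4 contains the results, and Section 5 summarizes them and lists open questions.

# 2 Voting protocols

There are $m$ candidates. A vote is a linear order on them, and has a positive integer weight written in binary. An *arc* $xy$ is an ordered pair of distinct candidates. Its *margin* $M(xy)$ is the weight of the votes ranking $x$ above $y$, minus the weight of the others. An election is *tie-free* if the margins of the $\binom m2$ pairs are nonzero and have distinct absolute values.

A *graph* is a finite set of arcs, no two of them opposite. Its vertices are the endpoints of its arcs. Paths and cycles are always directed. A *source* of a graph is any candidate with no incoming arc, including any candidate that the graph does not touch. A *branching* is an acyclic graph with all in-degrees at most one.

**Definition 1** *A* locking class *is a nonempty class $\mathcal H$ of graphs that is closed under renaming vertices, under deleting arcs, and under* joining: *if $G\in\mathcal H$ and $x\ne y$ are sources of $G$, then $G+xy\in\mathcal H$.*

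*The* locking protocol *of $\mathcal H$ starts with $G=\emptyset$ and considers the arcs of nonnegative margin in order of decreasing margin. Equal margins are ordered by a fixed priority order on arcs. An arc $e$ is* locked *(added to $G$) if $G+e\in\mathcal H$, and is* rejected *otherwise. The protocol stops as soon as only one source remains. That candidate wins.*

Joining is exactly what is needed for the procedure always to produce a winner. If it holds, two sources cannot both last to the end, because an arc between them would have been locked. If it fails for $G$, $x$ and $y$, consider an election in which the arcs of $G$ come first, then $xy$, and $x$ and $y$ beat everyone else. Both remain sources.

Every locking class contains all branchings, since a branching can be assembled by joins from the leaves upward. The following are locking classes.

- The class $\mathcal B$ of branchings. Its protocol is *River*.
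- The class $\mathcal A$ of acyclic graphs. Its protocol is *ranked pairs*. Stopping early does not affect the winner, since the only source of an acyclic graph reaches every other candidate and so remains a source.
- For $\ell\ge3$, the class $\mathcal C_\ell$ of graphs with no cycle shorter than $\ell$. The class $\mathcal C_3$ contains every graph, so it eliminates candidates in the order of their worst defeats. Its protocol is *maximin*.
- The acyclic graphs with in-degrees at most $d$, for any $d\ge1$.
- The graphs that avoid any prescribed set of cycle lengths. These already give uncountably many protocols.

Write $\mathcal H[n]$ for the members of $\mathcal H$ with at most $n$ vertices, and define
$$\kappa(\mathcal H)=\min\{n:\ \mathcal H[n]\ne\mathcal A[n]\text{ and }\mathcal H[n]\ne\mathcal B[n]\}.$$
This number is finite unless $\mathcal H$ is $\mathcal A$ or $\mathcal B$. For instance, $\kappa(\mathcal C_\ell)=\ell$, and the acyclic graphs with in-degree bound $d\ge2$ have $\kappa=d+2$.

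# 3 Manipulating an election

We use the complete-information model of [2]. The protocol and the number of candidates are fixed.

**Definition 2** *An instance of* CONSTRUCTIVE CW-MANIPULATION *(coalitional weighted manipulation) consists of the nonmanipulators' weighted votes, the manipulators' weights, and a candidate $p$. The question is whether the manipulators can vote so that $p$ wins. In* DESTRUCTIVE CW-MANIPULATION*, a candidate $q$ is given instead, and the question is whether they can vote so that $q$ does not win.*

With $m$ fixed, only finitely many graphs matter. Both problems are therefore in NP for every locking class. Our reductions start from the following NP-complete problem [10].

**Definition 3** PARTITION. *Given positive integers $k_1,\ldots,k_N$ with sum $2K$, decide whether some of them sum to $K$.*

We specify the nonmanipulators by their margins. Any antisymmetric assignment of integer margins, all of the same parity, is realized by $O(m^2)$ weighted votes that can be computed in polynomial time [4, 11]. Indeed, the two votes $(x,y,c_1,\ldots,c_{m-2})$ and $(c_{m-2},\ldots,c_1,x,y)$ add 2 to $M(xy)$ and affect no other pair, and one extra vote sets the parity.

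# 4 Complexity of manipulation

Our starting point is the following.

**Theorem 1** *[2, 3] For maximin,* CONSTRUCTIVE CW-MANIPULATION *is in* P *with three candidates and* NP*-complete with four or more.* DESTRUCTIVE CW-MANIPULATION *is in* P *with any number of candidates.*

## 4.1 The complexity of *constructive* manipulation

### 4.1.1 Hardness results

**Theorem 2** *Let $\mathcal H$ be a locking class other than $\mathcal A$ and $\mathcal B$. For its protocol,* CONSTRUCTIVE CW-MANIPULATION *is* NP*-complete for every fixed $m\ge\kappa(\mathcal H)+6$. This holds even on instances that are tie-free however the manipulators vote.*

The difficulty is that we know very little about $\mathcal H$, so we cannot predict the fate of most arcs. We first isolate what a reduction needs. We then construct it using only arcs whose fate is forced.

A *list* is a sequence of nonempty sets of arcs, called *tiers*, in which no pair of candidates occurs twice. A *run* is an ordering of all these arcs that respects the order of the tiers.

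A list comes with *demands* $(e_1,f_1),(e_2,f_2),\ldots$. The arcs $e_j$ and $f_j$ lie in the same tier, and the arcs $e_j$ differ from each other and from every $f_i$. A run is *good* if $e_j$ precedes $f_j$ for all $j$, and *bad* otherwise. The *wishes* of demand $j$ are the arc $e_j$ and the reverse of $f_j$. These are the two comparisons by which a voter helps to meet the demand.

**Definition 4** *A* gadget *is a list with demands, on a set of candidates containing $p$, such that:*

1. *the wishes form a graph with exactly one cycle, and this cycle contains an arc wished only by demand 1 and an arc wished only by demand 2;*
2. *on every good run, the protocol locks no arc into $p$;*
3. *on every bad run, the protocol locks some arc into $p$.*

*The gadget is* robust *if condition 2 holds even when the stopping rule is ignored.*

Adding untouched candidates only postpones stopping. A robust gadget therefore remains a robust gadget on any larger set of candidates.

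**Lemma 1** *If there is a gadget on $m$ candidates, then* CONSTRUCTIVE CW-MANIPULATION *is* NP*-hard with $m$ candidates, on instances that are always tie-free.*

**Proof.** Append a one-arc tier for each unused pair of candidates. Orient the arc away from $p$ if the pair contains $p$, and arbitrarily otherwise. In the completed list, $p$ wins if and only if the run is good.

Number the tiers $1,2,\ldots$ from last to first, and let $\tau(e)$ be the number of the tier of $e$. Let $D=2m^2$, and give the listed arcs distinct even numbers $\varepsilon(e)\in[0,D)$.

Given a PARTITION instance, put $B_1=B_2=K$ and $B_j=0$ for $j>2$. Put $\delta(e_j)=2B_j+1-4K$, and $\delta(e)=0$ for the other listed arcs. The nonmanipulators give each listed arc $e$ the even margin
$$20DK\,\tau(e)+D\,\delta(e)+\varepsilon(e).$$
For each $k_i$ there is a manipulator of weight $Dk_i$.

However the manipulators vote, the final margin of $e$ is within $7DK$ of $20DK\tau(e)$, and is congruent to $\varepsilon(e)$ modulo $D$. So the election is tie-free, and the order of its arcs is a run.

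Let $v_{ij}\in\{0,1,2\}$ be the number of wishes of demand $j$ that manipulator $i$ contradicts, and let $V_j=\sum_i k_iv_{ij}$. Then
$$M(e_j)-M(f_j)=D\bigl(2(B_j-V_j)+1\bigr)+\varepsilon(e_j)-\varepsilon(f_j).$$
Hence the run is good if and only if $V_j\le B_j$ for all $j$.

Suppose a partition exists. For $j=1,2$, delete from the graph of wishes the cycle arc that condition 1 provides for demand $j$. The rest is acyclic, so some vote agrees with all of it. Let the $j$th half of the partition cast this vote. Then $V_1=V_2=K$ and every other $V_j$ is zero, so the run is good.

Conversely, suppose the run is good. Every vote contradicts an arc of the cycle, and no vote contradicts a wish of a demand $j>2$. So each manipulator contradicts a wish of demand 1 or of demand 2. The numbers $k_i$ in each of these two groups sum to at most $K$, and together the groups cover a total of $2K$. Each therefore sums to exactly $K$. ∎

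Our first gadget uses the idea behind the hardness of maximin [3], which is to make the manipulators create a cycle among the opponents of $p$.

**Lemma 2** *If $\mathcal H$ contains the cycle of length $\ell$, there is a gadget on $m$ candidates for every $m\ge\ell+1$.*

**Proof.** Take candidates $p,c_1,\ldots,c_\ell$, and call any others dummies. The list begins with the arcs $pd$ for all dummies $d$. It ends with one tier containing $c_1p$ and the arcs $c_ic_{i+1}$, with indices modulo $\ell$. The demands are $(c_ic_{i+1},\,c_1p)$ for $i=1,\ldots,\ell$. The wishes are the cycle and the arc $pc_1$, so condition 1 holds.

The cycle together with the arcs $pd$ is in $\mathcal H$, by joining. A good run locks all these arcs. Then $p$ is the only source, and the protocol stops before it reaches $c_1p$.

In a bad run, $c_1p$ is reached while part of the cycle is missing. Some $c_i$ is still a source, so the protocol has not stopped. Adding $c_1p$ gives a branching, so this arc is locked. ∎

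In the remaining lists, every tier is either a single arc or a *bracket* $[e,f]$, meaning the tier $\{e,f\}$ with the demand $(e,f)$. Demands are numbered from left to right. Such a list has just one good run, and a bad run agrees with it up to the first reversed bracket.

An *obstruction* is an acyclic graph that is not in $\mathcal H$, but all of whose proper subgraphs are. Every acyclic graph outside $\mathcal H$ contains one. Closure under joining gives the following fact.

(∗) *If an obstruction contains an arc $st$ and $s$ is one of its sources, then $t$ has in-degree at least two.*

**Lemma 3** *Suppose that some obstruction $F$ with $n$ vertices has a vertex of in-degree one, and that $\mathcal H$ contains no cycle of length at most $n+1$. Then there is a robust gadget on $n+1$ candidates.*

**Proof.** Let $r$ have in-degree one, and let $g$ be its incoming arc. Take a path in $F$ from a source $s$ to $r$, and let $h=st$ be its first arc. By (∗), $t$ has another incoming arc. In particular $t\ne r$, so $r$ is a proper descendant of $t$.

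Follow this other arc backward until a source $s'$ is reached. This gives a path from $s'$ to $t$ that avoids $h$. If $s'\ne s$, put a new arc $ss'$ in front of it. In either case we obtain a path
$$R:\quad s=x_0,\ x_1,\ \ldots,\ x_\ell=t,\qquad \ell\ge2,$$
which contains neither $h$ nor the vertex $r$.

Let $p$ be a new candidate. Let $J$ consist of $ps$ and, if $s'\neq s$, of $ss'$. Both $F-h+J$ and $F-g+J$ are in $\mathcal H$: start from $F-h$ or $F-g$, join $ss'$ if needed, and then join $ps$. The list is
$$ps;\quad [x_0x_1,\,x_1p];\ \ldots;\ [x_{\ell-1}x_\ell,\,x_\ell p];\quad \text{the rest of }F-g-h;\quad [g,h];\quad rp.$$

The wishes are the arcs of $R$, the arc $ts$, the arcs $px_i$ for $i\ge1$, and $g$. No wish enters $p$ or leaves $r$. The only cycle is therefore $R+ts$, and condition 1 holds.

The good run locks exactly $F-h+J$. Each arc $x_ip$ is rejected because it closes a cycle along $R$. The arc $h$ is rejected because it completes $F$. The arc $rp$ is rejected because $p$ reaches $t$ along $R$, and $t$ reaches $r$. All these cycles have length at most $n+1$.

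Now consider a bad run. If its first reversed bracket is $[x_{i-1}x_i,\,x_ip]$, then $x_i$ and $p$ are both sources when $x_ip$ is considered, so that arc is locked. If only $[g,h]$ is reversed, then $h$ is locked, since $F-g+J\in\mathcal H$, and $g$ is rejected. So $r$ remains a source, and $rp$ is locked. ∎

If no obstruction has a vertex of in-degree one, losing one arc does not create a new source, and we need a different construction. We attach a small graph to an obstruction. If $\mathcal H$ tolerates the attachment, we get a gadget. If it does not, we get a new obstruction of a special shape, which also yields a gadget.

**Lemma 4** *Suppose that $\kappa=\kappa(\mathcal H)$ is finite and that $\mathcal H$ contains no cycle of length at most $\kappa+5$. Then there is a robust gadget on at most $\kappa+5$ candidates.*

**Proof.** By Lemma 3, we may assume that no obstruction with at most $\kappa+4$ vertices has a vertex of in-degree one. This implies:

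(∗∗) *If $G\in\mathcal H$, $y$ is a source of $G$, and $G+xy$ is acyclic with at most $\kappa+4$ vertices, then $G+xy\in\mathcal H$.*

Otherwise $G+xy$ would contain an obstruction. That obstruction would contain $xy$, and $y$ would have in-degree one in it.

Since there are no short cycles in $\mathcal H$, the definition of $\kappa$ gives $\mathcal B[\kappa]\subsetneq\mathcal H[\kappa]\subsetneq\mathcal A[\kappa]$. By the first inclusion, $\mathcal H$ contains the *funnel*, the graph consisting of two arcs with a common head. By the second, there is an obstruction $F$ with at most $\kappa$ vertices.

Let $t$ be the first non-source in a topological order of $F$. All its in-neighbours are sources, and by (∗) there are at least two. Choose two of them, $s_0$ and $s_1$, and put $g=s_0t$ and $h=s_1t$. Take new candidates $p,b,u$, and let
$$J=\{s_1b,\ bu,\ pu,\ us_0\}.$$
The graph $F+J$ is acyclic and has at most $\kappa+3$ vertices.

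*Case 1: both $F-g+J$ and $F-h+J$ are in $\mathcal H$.* Use the list
$$s_1b;\quad bu;\quad pu;\quad [us_0,\,s_0s_1];\quad s_0p;\quad \text{the arcs of }F-g-h;\quad [g,h];\quad tp.$$
The wishes are $us_0$, $s_1s_0$, $s_0t$ and $ts_1$. Their only cycle is $s_1,s_0,t$, and condition 1 holds.

The good run locks exactly $F-h+J$. The arc $h$ would complete $F$, and each of $s_0s_1$, $s_0p$ and $tp$ would close a cycle of length three or four.

If the first bracket is reversed, then $s_0s_1$ joins two sources and is locked. Next, $us_0$ would close the cycle $s_0,s_1,b,u$, and is rejected. So $s_0$ remains a source, and $s_0p$ is locked.

If only the second bracket is reversed, the locked graph is $F-g+J$ when $tp$ is reached. All in-neighbours of $t$ in this graph are sources other than $p$, so $p$ does not reach $t$. The protocol has not stopped, since $s_1$ and $p$ are both sources. By (∗∗), $tp$ is locked.

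*Case 2: one of the two graphs is not in $\mathcal H$.* It then contains an obstruction $F'$ with at most $\kappa+3$ vertices. Since $F-g$ and $F-h$ are in $\mathcal H$, the graph $F'$ uses an arc of $J$. It has no vertex of in-degree one. It therefore uses neither $s_1b$ nor $us_0$, and uses both $bu$ and $pu$.

So one connected component of $F'$ is a funnel. There is another component, because the funnel is in $\mathcal H$.

We now work with $F'$ alone and reuse the other letters. Call the funnel component $\{au,bu\}$. In another component, let $t$ be the first non-source in a topological order. Let $s$ and $s'$ be two of its in-neighbours, both of which are sources. Put $g=au$ and $h=st$. Take a new candidate $p$, and let $J'=\{pa,ps,ss'\}$. By joining, $F'-g+J'$ and $F'-h+J'$ are in $\mathcal H$. Use the list
$$pa;\quad ps;\quad [ss',\,s'p];\quad [s't,\,tp];\quad \text{the rest of }F'-g-h;\quad [g,h];\quad up.$$
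It has at most $\kappa+4$ candidates. The only cycle of wishes is $s,s',t$, and condition 1 holds.

The good run locks exactly $F'-h+J'$. The arc $h$ would complete $F'$, and each of $s'p$, $tp$ and $up$ would close a cycle of length three or four.

If the first reversed bracket is one of the first two, its arc into $p$ joins two sources and is locked. If only $[g,h]$ is reversed, then $h$ is locked and $g$ is rejected. The only locked arc into $u$ then comes from the source $b$. So the protocol has not stopped, and $p$ does not reach $u$. By (∗∗), $up$ is locked. ∎

**Proof of Theorem 2.** If $\mathcal H$ contains a cycle of length at most $\kappa+5$, use Lemma 2. Otherwise use Lemma 4. In both cases there is a gadget on $m$ candidates for every $m\ge\kappa+6$, and Lemma 1 applies. ∎

The next result explains why we concentrate on protocols that agree with maximin on three candidates. It is not restricted to locking protocols.

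A protocol is *pairwise* if it selects one winner as a function of the margins. It is *monotone* if the winner still wins after one of its own margins is increased by 2. It is *Condorcet-consistent* if a candidate whose margins are all positive wins. It is *neutral on tie-free elections* if renaming the candidates in such an election renames the winner.

**Theorem 3** *Consider a monotone, Condorcet-consistent pairwise protocol on three candidates that is neutral on tie-free elections. Either it elects the maximin winner in every tie-free election, or* CONSTRUCTIVE CW-MANIPULATION *is* NP*-hard for it.*

**Proof.** For a naming $x,y,z$ of the candidates, write $(\alpha,\beta,\gamma)=(M(xy),M(yz),M(zx))$.

*Case 1: for some naming, there are positive $\alpha,\beta,\beta',\gamma$ of equal parity, with $\beta'>\beta$, such that $x$ wins at $(\alpha,\beta,\gamma)$ but not at $(\alpha,\beta',\gamma)$.* If $z$ won at the second point, it would also win at the first, by monotonicity. So $y$ wins at the second point, and keeps winning when $\beta'$ is increased.

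Fix an even $D>\beta'$. Given a PARTITION instance, give the nonmanipulators the margins $(\alpha-2DK,\ \beta,\ \gamma+2DK)$, and give the manipulators the weights $Dk_i$. By monotonicity, we may assume that they all rank $x$ first. The final margins are then $(\alpha,\ \beta+D\Delta,\ \gamma)$, where $\Delta=\sum_i\pm k_i$ and the manipulators choose the signs.

If $\Delta>0$, then $y$ wins. If $\Delta<0$, then $z$ beats both opponents and wins. If $\Delta=0$, then $x$ wins. So $x$ can be made to win exactly when a partition exists.

*Case 2: there are no such numbers.* Then, in any election whose three victories form a cycle, the winner keeps winning when the defeat of either opponent is made larger. For one opponent this is monotonicity, and for the other it is the assumption of this case.

Take a tie-free cyclic election, and let $\mu$ be its smallest margin of victory. Let $v$ be the winner on the same cycle with all three margins equal to $\mu$. Rotate the names in the given election so that $v$ suffers the defeat of size $\mu$. By the previous paragraph, $v$ wins the rotated election. By neutrality, the original election is won by the candidate with the smallest defeat, who is the maximin winner. Tie-free elections without a cycle are settled by Condorcet consistency. ∎

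### 4.1.2 Easiness results

We now show that the two exceptions in Theorem 2 are necessary. As in [2], we prove that identical votes suffice, so that it is enough to try $m!$ possibilities.

Let $M$ be the margins after a successful manipulation. For a ranking $\sigma$, let $M^\sigma$ be the margins when all manipulators vote $\sigma$ instead. Call $xy$ *forward* if $\sigma$ ranks $x$ above $y$, and *backward* otherwise. Then $M^\sigma\ge M$ on forward arcs, and $M^\sigma\le M$ on backward arcs.

The first proof rests on the description of ranked pairs by strong paths, due to Zavist and Tideman [16].

**Theorem 4** *For ranked pairs with a fixed priority order, if the manipulators can make $p$ win, they can do so with identical votes. Hence* CONSTRUCTIVE CW-MANIPULATION *is in* P *for every fixed $m$.*

**Proof.** Run the protocol on $M$ without stopping, and let $\sigma$ be a topological order of the locked graph. It begins with $p$. Each backward arc $yx$ of nonnegative margin was rejected, so there is a path from $x$ to $y$ consisting of earlier forward arcs.

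Under $M^\sigma$, no backward margin has risen, no forward margin has fallen, and the priority order is the same. So every backward arc that is considered still comes after such a path. Suppose one of them is locked, and take the first. All earlier forward arcs have been locked, since forward arcs form no cycle. The backward arc therefore closes a cycle, a contradiction. In particular, no arc into $p$ is locked. ∎

For River we use the Markov chain tree theorem [1]. It says that in a finite irreducible continuous-time chain, the stationary probability of $v$ is proportional to the sum, over all spanning trees of transitions directed toward $v$, of the product of their rates. The last step of the proof is the standard policy improvement argument for Markov decision processes [9].

**Theorem 5** *For River with a fixed priority order, if the manipulators can make $p$ win, they can do so with identical votes. Hence* CONSTRUCTIVE CW-MANIPULATION *is in* P *for every fixed $m$.*

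**Proof.** Give the arcs distinct numbers $\iota(e)\in\{0,\ldots,m^2-1\}$, with larger numbers for higher priority. Put $w(e)=2^{m^2M(e)+\iota(e)}$ if $M(e)\ge0$, and $w(e)=0$ otherwise. This weight is nondecreasing in $M(e)$.

River locks a spanning tree directed away from the winner. It is the unique such tree of maximum weight, over all roots. To see this, take any other tree and the first considered arc on which the two differ. River would have locked that arc if it belonged to the other tree. So it belongs to River's tree, and it outweighs all later arcs together.

For $\lambda>1$, consider the chain that moves from $y$ to $x$ at rate $\lambda^{w(xy)}$. By the tree theorem, the stationary probability of the River winner tends to 1 as $\lambda\to\infty$. Fix $\lambda$ so that this probability exceeds $1/2$ for $M$ and for each of the finitely many $M^\sigma$.

Let $Q$ and $\pi$ be the generator and the stationary distribution for $M$. The range of $Q$ consists of the vectors orthogonal to $\pi$. So there is a vector $\phi$ with
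$$(Q\phi)(y)=\sum_{x\ne y}\lambda^{w(xy)}\bigl(\phi(x)-\phi(y)\bigr)=\pi(p)-\mathbf 1_{\{y=p\}}\qquad\text{for all }y.$$
Let $\sigma$ rank the candidates by decreasing $\phi$, and let $Q^\sigma$ and $\pi^\sigma$ correspond to $M^\sigma$. No term of the sum decreases when $M$ is replaced by $M^\sigma$, so $Q^\sigma\phi\ge Q\phi$. Multiplying on the left by $\pi^\sigma$ gives $0\ge\pi(p)-\pi^\sigma(p)$. Thus $\pi^\sigma(p)>1/2$, and $p$ wins under $M^\sigma$. ∎

**Theorem 6** *For every locking class $\mathcal H$,* CONSTRUCTIVE CW-MANIPULATION *is in* P *for every fixed $m<\kappa(\mathcal H)$. For $\mathcal C_\ell$ with $\ell\ge3$, it is in* P *for $m\le\ell$ and* NP*-complete for every fixed $m\ge\ell+1$.*

**Proof.** With fewer than $\kappa(\mathcal H)$ candidates, the protocol is ranked pairs or River.

For $\mathcal C_\ell$ and $m\le\ell$, a permitted cycle would have to pass through every candidate. Only one source would remain before its last arc was locked, so the protocol would already have stopped. It therefore coincides with ranked pairs. Hardness for $m\ge\ell+1$ follows from Lemmas 1 and 2. ∎

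The case $\ell=3$ is the threshold of maximin. Larger values of $\ell$ give every larger threshold.

## 4.2 The complexity of *destructive* manipulation

### 4.2.1 Hardness results

The gadget of Lemma 2 depends on the stopping rule, and maximin is in fact easy to manipulate destructively. A robust gadget, however, gives destructive hardness with one more candidate.

**Theorem 7** DESTRUCTIVE CW-MANIPULATION *is* NP*-complete, on instances that are always tie-free, in the following cases:*

- *$\mathcal H$ is a locking class of acyclic graphs other than $\mathcal A$ and $\mathcal B$, and $m\ge\kappa(\mathcal H)+6$ is fixed;*
- *$\mathcal H=\mathcal C_\ell$ with $\ell\ge4$, and $m\ge2\ell+2$ is fixed.*

**Proof.** Suppose there is a robust gadget on $m-1$ candidates. Complete its list as in Lemma 1, and add a candidate $q$. Append the arcs $qx$ for all $x\ne p,q$, and finally the arc $pq$.

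In a good run, $p$ remains a source and wins. In a bad run, $p$ acquires an incoming arc. The arcs $qx$ then remove every remaining source other than $q$, by joining, so $q$ wins before $pq$ is considered. Thus $q$ loses exactly on the good runs, and the reduction of Lemma 1 applies to this longer list.

In the first case of the theorem, Lemma 4 supplies the robust gadget.

In the second case, take candidates $p$ and $x_i,y_i$ for $i=1,\ldots,\ell$, with indices modulo $\ell$. List all the arcs $py_i$ and $x_{i+1}y_i$. Then, for $i=1,\ldots,\ell$ in turn, list
$$[y_ix_i,\ x_ix_{i+1}];\quad x_ip.$$
The only cycle of wishes consists of the arcs $x_{i+1}x_i$, so condition 1 holds.

The good run locks the arcs $py_i$, $x_{i+1}y_i$ and $y_ix_i$, whose only cycle has length $2\ell$. It rejects $x_ix_{i+1}$ and $x_ip$, each of which would close a triangle.

If bracket $i$ is the first to be reversed, then $x_i$ is a source when $x_ix_{i+1}$ is considered. That arc creates no cycle and is locked. Next, $y_ix_i$ would close a triangle and is rejected. So $x_ip$ joins two sources and is locked. This is a robust gadget on $2\ell+1$ candidates. ∎

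### 4.2.2 Easiness result

**Theorem 8** DESTRUCTIVE CW-MANIPULATION *is in* P *whenever Theorems 4–6 place the constructive problem in* P.

**Proof.** As observed in [2], it suffices to test, for each candidate other than $q$, whether it can be made to win. ∎

# 5 Conclusions and future research

We asked how far the three-candidate easiness of maximin can be extended within the locking protocols. It can be extended to any prescribed number of candidates and then fail at the next. Unless P = NP, it extends to every fixed number of candidates only for ranked pairs and River.

The tables collect the results. The easiness results proved here assume a fixed priority order, and the hardness results hold under any tie-breaking.

| Locking class | In P for | NP-complete for |
|---|---|---|
| $\mathcal A$ (*ranked pairs*), $\mathcal B$ (*River*) | every fixed $m$ | – |
| $\mathcal C_\ell$, $\ell\ge3$ | $m\le\ell$ | $m\ge\ell+1$ |
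| any other class | $m<\kappa$ | $m\ge\kappa+6$ |

Complexity of CONSTRUCTIVE CW-MANIPULATION

| Locking class | In P for | NP-complete for |
|---|---|---|
| $\mathcal A$, $\mathcal B$ | every fixed $m$ | – |
| $\mathcal C_3$ (*maximin*) [3] | every $m$ | – |
| $\mathcal C_\ell$, $\ell\ge4$ | $m\le\ell$ | $m\ge2\ell+2$ |
| any other class of acyclic graphs | $m<\kappa$ | $m\ge\kappa+6$ |
| any other class | $m<\kappa$ | ? |

Complexity of DESTRUCTIVE CW-MANIPULATION

Three questions remain open. First, we have not classified destructive manipulation for all classes that contain a cycle, and we do not know whether maximin is the only further protocol that always stays easy. Second, we have not tried to optimize the constant 6, and it would be useful to read the exact threshold off the graph class. Third, our results concern the worst case and use weights written in binary. It remains to be seen whether these protocols also differ on typical elections.
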